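# ON THE PLUG-IN WINDOW WIDTH IN THE KERNEL ESTIMATE OF A SMOOTH PROBABILITY DENSITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract*

We give a short proof of Absava's theorem that the plug-in window width and the asymptotically optimal nonrandom width have equivalent mean integrated square errors. The setting is that of the original theorem: a smooth product kernel of even order $s$, a density on $\mathbb R^p$ that is square integrable together with its derivatives of order $s$, and a slowly growing pilot width. The proof uses Plancherel's identity, dominated convergence and one elementary fourth moment. The original majorant condition on the kernel is not needed.

*Key words and phrases*: Kernel density estimate; plug-in window width; mean integrated square error; empirical characteristic function.

*AMS subject classification*: 62G05, 62G07.

**1.** Suppose that $X_1,\dots,X_n$ are independent random vectors with a common density $f\in L_2(\mathbb R^p)$. The kernel estimate with window width $a>0$ and its mean integrated square error are

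$$f_n(x,a)=\frac{a^p}{n}\sum_{r=1}^nK\big(a(x-X_r)\big),\qquad U(a)=E\|f_n(\cdot,a)-f\|^2, \tag{1}$$

where $\|\cdot\|$ is the $L_2$ norm. A width that depends on the sample is substituted in (1) *before* the expectation is taken.

The width $a_n^0$ that minimizes the leading terms of $U$ involves a functional of $f$. The plug-in width $\hat a_n$ replaces this functional by an estimate computed from the same sample. The idea goes back to Woodroofe [2], who studied the error at a point. Under smoothness conditions, the relation $U(\hat a_n)\sim U(a_n^0)$ was proved by Nadaraya [3], [4] for $p=1$ and by Absava [1, Theorem 3] for all $p$.

Some later univariate results are related but do not give this relation between expectations. Chernova, Lavancier and Rochet [5, Proposition 2.1], relying on Hall and Marron [6], compare integrated square errors in probability. Kabgani and Lotfian [7, Theorem 5.2] compare, also in probability, the values of the asymptotic formula for $U$.

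The proof in [1] differentiates $f_n$ with respect to the width and controls the derivative at a random intermediate point by means of a majorant. It also bounds moments of all orders of a double sum by Petrov's inequality, and transfers these bounds to fractional powers by a lemma from [4].

None of these steps is needed below. After a Fourier transformation, the width enters only through a multiplier. When $\hat a_n$ is close to $a_n^0$, we replace the change in this multiplier by its largest possible value at each frequency. That value is nonrandom, so the dependence between width and sample disappears. When $\hat a_n$ is not close to $a_n^0$, the triangle inequality and a fourth moment suffice.

The Fourier expression for $U$ at a nonrandom width is classical; see Watson and Leadbetter [8] and Tsybakov [9, §1.3]. Characteristic functions were used in the study of width selection by Stone [10] and Chiu [11]. From [1] we keep the reduction to the distance between two kernel estimates and the separation of an unlikely event. No result of these works is assumed.

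**2.** We first fix the assumptions and, for completeness, derive the known expansion of $U$. The letter $C$ denotes constants that do not depend on $n$, the sample or the variables in a formula.

Let $s\ge2$ be even. The class $H_s$ consists of the bounded even functions $g$ on $\mathbb R$ with

$$\int t^s|g(t)|\,dt<\infty,\quad \int g(t)\,dt=1,\quad \int t^qg(t)\,dt=0\ \ (0<q<s),\quad \int t^sg(t)\,dt\ne0 .$$

The class $W_s^{(p)}$ consists of the densities in $L_2(\mathbb R^p)$ whose partial derivatives of order $s$ exist and are continuous, bounded and square integrable. Throughout the paper,

$$f\in W_s^{(p)},\qquad K(x)=\prod_{j=1}^pK_j(x_j),\qquad K_j\in H_s. \tag{2}$$

Put

$$\alpha_j=\int t^sK_j(t)\,dt,\qquad D=\sum_{j=1}^p\alpha_j\frac{\partial^s}{\partial x_j^s},\qquad Q(\xi)=\sum_{j=1}^p\alpha_j\xi_j^s,$$

$$k(\xi)=\int e^{i\xi\cdot x}K(x)\,dx,\qquad \varphi(\xi)=Ee^{i\xi\cdot X_1},\qquad \varphi_n(\xi)=\frac1n\sum_{r=1}^ne^{i\xi\cdot X_r}.$$

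Norms of functions of the frequency are taken with respect to $d\mu=(2\pi)^{-p}d\xi$, so that the Fourier transformation preserves norms. The function $k$ is bounded and continuous, with $k(0)=1$. The transform of $f_n(\cdot,a)$ is $k(\xi/a)\varphi_n(\xi)$, and

$$E\varphi_n=\varphi,\qquad E|\varphi_n-\varphi|^2=\frac{1-|\varphi|^2}{n},\qquad E|\varphi_n|^2\le|\varphi|^2+\frac1n. \tag{3}$$

The transformation turns $\partial^s/\partial x_j^s$ into multiplication by $(-1)^{s/2}\xi_j^s$. This holds in the sense of distributions and needs no condition at infinity. Hence

$$\big\||\xi|^s\varphi\big\|<\infty,\qquad \|Df\|=\|Q\varphi\|>0. \tag{4}$$

The last norm is positive because $Q\neq0$ almost everywhere and $\varphi\ne0$ near the origin.

**Lemma 1.** *Under (2), for all $u\in\mathbb R^p$ and $\lambda,\nu\ge0$,*

$$|k(\lambda u)-k(\nu u)|\le C|\lambda^s-\nu^s|\,|u|^s. \tag{5}$$

*Moreover, $\lambda^{-s}|k(\lambda u)-1|\to|Q(u)|/s!$ as $\lambda\downarrow0$.*

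**Proof.** The function $g(\lambda)=k(\lambda u)$ has the continuous derivatives

$$g^{(q)}(\lambda)=\int(iu\cdot x)^qe^{i\lambda u\cdot x}K(x)\,dx,\qquad q\le s.$$

A monomial in which some $x_j$ has an exponent between $1$ and $s-1$ integrates to zero against $K$. Thus $g^{(q)}(0)=0$ for $0<q<s$, and $g^{(s)}(0)=i^sQ(u)$. Also $|g^{(s)}|\le C|u|^s$. Taylor's formula now gives the limit and the bound $|g'(\lambda)|\le C\lambda^{s-1}|u|^s$. Integrating this bound gives (5). □

**Theorem 1** ([4]; [1, Theorem 1]). *Under (2), for any nonrandom $a_n\to\infty$,*

$$U(a_n)=\frac{a_n^p}{n}\|K\|^2+a_n^{-2s}\frac{\|Df\|^2}{(s!)^2}+o\Big(\frac{a_n^p}{n}+a_n^{-2s}\Big).$$

**Proof.** By Plancherel's identity and (3),

$$U(a)=\frac{a^p}{n}\|K\|^2-\frac1n\|k(\cdot/a)\varphi\|^2+\|(k(\cdot/a)-1)\varphi\|^2 .$$

The middle term is $O(1/n)$. The last term, multiplied by $a^{2s}$, tends to $\|Q\varphi\|^2/(s!)^2$ as $a\to\infty$, by Lemma 1 with $\nu=0$, (4) and dominated convergence. □

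The sum of the two leading terms is smallest at

$$a_n^0=\theta n^\gamma,\qquad \gamma=\frac1{2s+p},\qquad \theta=\big(l\,\|Df\|^2\big)^\gamma,\qquad l=\frac{2s}{p\,(s!)^2\|K\|^2}.$$

Since $p\gamma-1=-2s\gamma$, both terms then have order $n^{-2s\gamma}$, and

$$U(a_n^0)\sim R\,n^{-2s\gamma},\qquad R=\Big(1+\frac p{2s}\Big)\theta^p\|K\|^2>0. \tag{6}$$

**3.** We turn to the plug-in width. Assume in addition that

$$K_j\in C^s(\mathbb R),\quad K_j^{(s)}\in L_1(\mathbb R)\quad(j=1,\dots,p),\qquad DK\in L_2(\mathbb R^p). \tag{7}$$

The last condition says only that the width defined below is finite (see Note 2). Choose nonrandom numbers $t_n>0$ and $b_n\ge0$ such that

$$t_n\to\infty,\qquad \tau_n:=\frac{t_n^{2s+p}}{\sqrt n}\to0,\qquad b_n\to0. \tag{8}$$

As in [1], define

$$\Omega_n=Df_n(\cdot,t_n),\qquad \hat\theta_n=\big[l\,(\|\Omega_n\|^2+b_n)\big]^\gamma,\qquad \hat a_n=\hat\theta_nn^\gamma. \tag{9}$$

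Up to sign, the transform of $\Omega_n$ is $w_n\varphi_n$, where

$$w_n(\xi)=Q(\xi)k(\xi/t_n),\qquad \|w_n\|^2=t_n^{2s+p}\|DK\|^2. \tag{10}$$

As in (4), $\|\Omega_n\|>0$, so $\hat a_n>0$ even if $b_n=0$. We measure the random error of $\Omega_n$ by

$$\Delta_n=\|w_n(\varphi_n-\varphi)\|.$$

**Lemma 2.** *Under (2), (7) and (8), there are nonrandom $\varepsilon_n\to0$ such that*

$$\big|\,\|\Omega_n\|-\|Df\|\,\big|\le\Delta_n+\varepsilon_n .$$

*Moreover, $E\Delta_n^4\le C\tau_n^2/n$.*

**Proof.** The first assertion is the triangle inequality with $\varepsilon_n=\|(k(\cdot/t_n)-1)Q\varphi\|$, which tends to zero by dominated convergence.

The variables $Y_r=e^{i\xi\cdot X_r}-\varphi(\xi)$ are independent, centred and bounded by $2$ in modulus. In the expansion of $E|\sum_r Y_r|^4$, a term vanishes if some index occurs only once. At most $3n^2$ terms remain, so $E|\varphi_n-\varphi|^4\le48/n^2$. By the Cauchy–Schwarz inequality and (10),

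$$E\Delta_n^4\le\|w_n\|^2\int|w_n|^2\,E|\varphi_n-\varphi|^4\,d\mu\le\frac{48\|w_n\|^4}{n^2}=48\|DK\|^4\,\frac{\tau_n^2}{n}.\qquad\square$$

**Theorem 2.** *Under (2), (7) and (8), the width (9) satisfies*

$$U(\hat a_n)\sim U(a_n^0)\qquad(n\to\infty).$$

Theorem 2 contains Theorem 3 of [1]. The hypotheses are compared in the notes after the proof.

**Proof.** Write $a=a_n^0$ and $S_n=\|f_n(\cdot,\hat a_n)-f_n(\cdot,a)\|^2$. Minkowski's inequality gives

$$\big|U(\hat a_n)^{1/2}-U(a)^{1/2}\big|\le(ES_n)^{1/2}.$$

By (6), it is therefore enough to prove that

$$ES_n=o(n^{-2s\gamma}). \tag{11}$$

We split the expectation according to the event $G_n=\{\Delta_n^4\le\tau_n\}$.

*On $G_n$.* By Lemma 2, $\|\Omega_n\|$ is within $\tau_n^{1/4}+\varepsilon_n$ of $\|Df\|>0$. Since $b_n\to0$, there are nonrandom $\delta_n\to0$ such that, for large $n$, we have $|a/\hat a_n-1|\le\delta_n$ on $G_n$. Take $n$ so large that also $\delta_n\le1/2$ and $\tau_n\le1$. Define the nonrandom function

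$$m_n(u)=\max_{|\lambda-1|\le\delta_n}|k(\lambda u)-k(u)| .$$

It satisfies

$$m_n(u)\le C\delta_n|u|^s,\qquad m_n(u)\le C\prod_{j=1}^p(1+|u_j|)^{-s}. \tag{12}$$

The first bound follows from (5). For the second, $K_j$ and $K_j^{(s)}$ are integrable, so the transform of $K_j$ is at most $C(1+|u_j|)^{-s}$ in modulus, and $\lambda\ge1/2$ in the maximum. By (12) and dominated convergence, $\|m_n\|\to0$.

On $G_n$, Plancherel's identity gives

$$S_n=\big\|\big(k(\cdot/\hat a_n)-k(\cdot/a)\big)\varphi_n\big\|^2\le\|m_n(\cdot/a)\,\varphi_n\|^2 .$$

The right side no longer contains $\hat a_n$. Taking its expectation and using (3), (12) and (4), we obtain

$$E\,S_nI_{G_n}\le\int m_n(\xi/a)^2\Big(|\varphi(\xi)|^2+\frac1n\Big)d\mu\le C\delta_n^2\,a^{-2s}+\frac{a^p}{n}\|m_n\|^2=o(n^{-2s\gamma}). \tag{13}$$

*Off $G_n$.* The triangle inequality in (1) gives $\|f_n(\cdot,c)\|^2\le c^p\|K\|^2$ for every $c>0$ and every sample. By Lemma 2, $\hat\theta_n^{\,p}\le C(1+\Delta_n^2)^{p\gamma}$, where $p\gamma<1$. Hence

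$$S_n\le2\|K\|^2(\hat a_n^{\,p}+a^p)\le Cn^{p\gamma}(1+\Delta_n^4).$$

Off $G_n$ we have $1+\Delta_n^4\le2\Delta_n^4/\tau_n$. The moment bound of Lemma 2 then gives

$$E\,S_nI_{\overline G_n}\le\frac{Cn^{p\gamma}}{\tau_n}\,E\Delta_n^4\le C\tau_n\,n^{p\gamma-1}=o(n^{-2s\gamma}). \tag{14}$$

Adding (13) and (14) proves (11). □

**Note 1.** Theorem 3 of [1] assumes (2), $K_j\in C^s$ and $\int t^s|K_j^{(s)}(t)|\,dt<\infty$, which give $K_j^{(s)}\in L_1$. Its sequences satisfy $0<b_n\to0$, $t_n\to\infty$ and $t_n=o(n^{\gamma^2})$. Then $\tau_n=o(n^{\gamma-1/2})\to0$, so (8) holds. Its further assumptions were not used here. These are the decay conditions at infinity, the bound $nb_n\ge C>0$, and the existence of a monotone integrable majorant for $pK(x)+x\cdot\nabla K(x)$.

**Note 2.** The condition $DK\in L_2$ is tacit in [1], where it is used in the first inequality of formula (17). It is no restriction, because without it $\hat a_n=\infty$ almost surely.

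Indeed, assume only (2) and the conditions on $K_j$ in (7). Suppose that for some $n$ and $N$ the event $A=\{\|\Omega_n\|\le N\}$ has positive probability. For $r\ne r'$, the conditional law of $X_r-X_{r'}$ given $A$ has a density. Expanding $|\varphi_n|^2$ and applying the Riemann–Lebesgue lemma, we get $E|\varphi_n(\xi)|^2I_A\to P(A)/n>0$ as $|\xi|\to\infty$. On the other hand,

$$\int|w_n|^2\,E\big(|\varphi_n|^2I_A\big)\,d\mu=E\big(\|\Omega_n\|^2I_A\big)\le N^2 .$$

So the continuous function $w_n$ is square integrable outside a ball, and therefore on all of $\mathbb R^p$. By Plancherel's theorem, $DK\in L_2$.
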